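# ON THE LENGTH OF THE EFFICIENT PATH IN STOCHASTIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a linear program with multinormal objective, Geoffrion showed that a single parametric path of plans yields the tradeoff curves between expected payoff and both the fractile and the aspiration criterion. We ask how far the plan travels along this path when the feasible set is a polytope in $R^n$. The distance between two plans is the standard deviation of the difference of their payoffs, and $\bar\sigma$ is the largest standard deviation of a plan on the path.

If the edges of the polytope are parallel to integer vectors with entries at most $\Delta$ in absolute value, and the covariance matrix has condition number $\chi$, the length is $O(\bar\sigma\sqrt{n\log(2n\Delta\chi)})$, whatever the means and the number of constraints. This order is attained for all $n\ge3$ and all $\Delta$, with $\chi$ polynomial in $n\Delta$. With three variables and $m$ constraints, the worst case is of order $\bar\sigma\sqrt m$. If $\chi$ is unrestricted, no polynomial bound holds even for the long-only portfolio problem, where the length can be $2^{\Omega(\sqrt n)}\bar\sigma$.

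## 1. INTRODUCTION

A plan $x$ in $X=\{x\in R^n:Ax\le b\}$ pays $\tilde p\cdot x$, where $\tilde p$ is multinormal with mean $\mu$ and covariance $\Sigma$. Write $\langle x,x'\rangle=x\cdot\Sigma x'$ and $\|x\|^2=\langle x,x\rangle$. Throughout, $X$ is nonempty and bounded, and $\|x\|>0$ on $X$.

Geoffrion [6] studied three criteria: the expected payoff $E$, the $\alpha$-fractile $F_\alpha$, and the probability $P_\kappa$ of reaching a level $\kappa$. He related all three to the program

$$\text{Maximize}\quad t\,\mu\cdot x-\tfrac12\|x\|^2\quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $t>0$. (His parameter $\beta$ is $1/(2t)$.) This program has a continuous, piecewise affine solution $x(t)$ with finitely many pieces [12, 18], and $\Sigma x(t)$ does not depend on the solution chosen. We call $x(t)$ the *efficient path*, and put $E(t)=\mu\cdot x(t)$ and $V(t)=\|x(t)\|^2$.

By Theorems 2–4 of [6], each tradeoff curve is traced by a final arc of this path. For $0<\alpha<\frac12$, the $(E,F_\alpha)$ curve is traced by $t\ge t_\alpha$, where $\|x(t_\alpha)\|=-\Phi^{-1}(\alpha)\,t_\alpha$. For $\kappa$ below the maximum of $E$, the $(E,P_\kappa)$ curve is traced by $t\ge t_\kappa$, where $E(t_\kappa)-V(t_\kappa)/t_\kappa=\kappa$.

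Along these curves both criteria move monotonically, but the plans behind them need not. Our question is how long the curve of plans can be. We define the length of an arc by

$$L=\int\|x'(t)\|\,dt .$$

Since $\|x-x'\|$ is the standard deviation of $\tilde p\cdot x-\tilde p\cdot x'$, this is the total risk traded by a decision-maker who walks along the tradeoff curve. Let $D$ be the increase of $V$ over the arc, and let $\bar\sigma=\|x(\infty)\|$. We shall see that $V$ is non-decreasing, so $D\le\bar\sigma^2$.

Section 2 shows that $L$ is controlled by the number of orders of magnitude among the speeds $\|x'(t)\|$. This gives bounds on $L/\sqrt D$ that involve neither $\mu$ nor $b$. Section 3 shows that the main bound is sharp. It also gives problems on the unit simplex for which $L/\bar\sigma$ exceeds every polynomial in $n$. Earlier work bears on the question in two ways.

### Counting Pivots

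Parametric programs can have exponentially many pieces. This was shown by Murty [14] for linear programs, by Gärtner, Jaggi and Maria [5] for support vector machines, and by Mairal and Yu [11] for the lasso. The relation between the lasso path and (1) is treated by Schmelzer and Hastie [17]. On the other hand, few points suffice to approximate such paths in objective value [7].

Neither fact determines the length. By Theorem 2 below, a problem with rational data and nonsingular $\Sigma$ has $L/\bar\sigma$ polynomial in its binary size, however many pivots it requires.

### Measuring Length

Gradient curves of convex functions have length at most a constant times their diameter, the constant depending only on the dimension [4, 8]. Regularization paths behave differently. Bolte and Pauwels [3], following Torralba, give a smooth convex function whose Tikhonov path has infinite length. Theorem 3(ii) gives the exact polyhedral rate for a phenomenon of this kind.

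The nearest analogues of our other results concern the central path of linear programming. Its curvature integral has a bound independent of objective and right-hand side [13], yet its total curvature can be exponential [1]. We know of no such results for the length of the path of (1).

## 2. THE UPPER BOUNDS

### Speeds

In the interior of a piece, $x(t)$ has a constant velocity $v$ and stays in the relative interior of one face of $X$. Let $W$ be the direction space of that face, so that $v\in W$. Optimality gives $t\,\mu\cdot d=\langle x(t),d\rangle$ for all $d\in W$. Differentiating, and then taking $d=v$, we obtain

$$\mu\cdot d=\langle v,d\rangle\quad(d\in W),\qquad E'(t)=\|v\|^2,\qquad V'(t)=2t\|v\|^2. \tag{2}$$

In particular, the *speed* $\|v\|=\max\{\mu\cdot d:d\in W,\ \|d\|\le1\}$ depends only on the face. The following consequences are elementary.

**Theorem 1:** On every arc of the efficient path:

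(i) $L=\int\sqrt{\tfrac12\,d^2V/dE^2}\;dE$, the integral being taken over the smooth pieces of the $(E,V)$ curve.

(ii) $\sum_i\|x(t_i)-x(t_{i-1})\|^2\le D$ for every increasing sequence $t_i$.

(iii) If the nonzero speeds lie in $K$ intervals of the form $[s,\rho s]$, then $L\le\rho\sqrt{KD}$.

**Proof:** On a piece of nonzero speed, (2) gives $dV/dE=2t$ and $d^2V/dE^2=2/\|v\|^2$. The integrand in (i) is therefore $\|v\|\,dt$.

For $t<t'$, optimality at $t$ gives $\langle x(t),x(t')-x(t)\rangle\ge t\,(E(t')-E(t))\ge0$. Hence $\|x(t')-x(t)\|^2\le V(t')-V(t)$, and (ii) follows by summation.

For (iii), assign each nonzero speed to one of the intervals. Suppose the speeds assigned to $[s,\rho s]$ occur on a set of $t$ of measure $\tau$. This set contributes at most $\rho s\tau$ to $L$. By (2) it contributes at least $s^2\int_0^\tau2t\,dt=s^2\tau^2$ to $D$. Now apply the Cauchy–Schwarz inequality. ∎

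Each of Geoffrion's tradeoff curves determines $V$ as a function of $E$, and hence, by (i), determines $L$.

Taking $\rho=1$ in (iii) bounds $L^2/D$ by the number of faces of positive dimension. Euler's formula bounds this number by $4m$ in three variables with $m$ constraints. Thus

$$L\le2\sqrt{mD}\ \text{ if }n=3,\qquad L\le2^{n/2}\sqrt D\ \text{ if $X$ is the unit simplex.} \tag{3}$$

With two variables and nonsingular $\Sigma$, one always has $L\le4\bar\sigma$. Indeed, for $\mu\ne0$ choose coordinates in which $\Sigma=I$ and $\mu$ points along the second axis. Then $x_2$ is monotone along the path. Also $|x_1|$ is a convex function of $x_2$, being the least value of $|x_1|$ on the corresponding section of $X$. So each coordinate has total variation at most $2\bar\sigma$.

### Counting the Speeds

There may be exponentially many speeds, but they cannot occupy many orders of magnitude. We use a form of a lemma of Goemans, known from Radzik's analysis of Newton's method [15]. All logarithms are to base 2 unless written $\ln$.

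**Lemma 1:** Let $H\ge1$, and let $g_1,\dots,g_K\in Z^n$ have entries at most $H$ in absolute value. If the numbers $\mu\cdot g_i$ are positive and each is at least twice the next, then $K\le2n\log(4nH)$.

**Proof:** Each $\mu\cdot g_i$ exceeds the sum of all later ones. The $2^K$ subset sums of the $g_i$ are therefore distinct, and $2^K\le(3KH)^n$. With $k=K/n$ this reads $k\le\log(3nH)+\log k$. If $k\ge4$, use $\log k\le k/2$. If $k<4$, the claim is immediate. ∎

Say that $X$ has *height at most* $\Delta$ if every edge is parallel to a nonzero integer vector with entries at most $\Delta$ in absolute value. The unit simplex and all 0–1 polytopes have height at most 1.

**Theorem 2:** Let $\Sigma$ be nonsingular and $\Delta\ge1$. The following hold for every $\mu$ and every arc.

(i) If $X$ has height at most $\Delta$ and $\Sigma$ has condition number $\chi$, then
$$L\le11\sqrt{nD\log(2n\Delta\chi)} .$$

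(ii) If $A$ is integral with all subdeterminants at most $\Delta$ in absolute value, and the *correlation* matrix of $\tilde p$ has condition number $\chi$, then
$$L\le11\,n\sqrt{D\log(2n\Delta\chi)} .$$

**Proof:** Let $s_1$ be the largest speed, and let $s_{i+1}$ be the largest nonzero speed not exceeding $s_i/4$. Suppose the sequence stops at $s_K$. Theorem 1(iii) gives $L\le4\sqrt{KD}$, so it remains to bound $K$. Fix $i$, and let $v\in W$ be a velocity with $\|v\|=s_i$.

(i) Scale $\Sigma$ so that its eigenvalues lie in $[1,\chi]$. The space $W$ has a basis of integer edge vectors, each with $\|\cdot\|\le\Delta\sqrt{n\chi}$. Put $R=2n\Delta\sqrt{n\chi}$. Expand $Rv/\|v\|$ in this basis and round each coefficient to the nearest integer. The result is an integer vector $g_i\in W$ with $\|g_i-Rv/\|v\|\,\|\le R/4$.

The entries of $g_i$ are at most $\|g_i\|\le5R/4$ in absolute value. By (2),
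$$\tfrac34Rs_i\le\mu\cdot g_i=\langle v,g_i\rangle\le\tfrac54Rs_i .$$
Since $R$ does not depend on $i$, we have $\mu\cdot g_i\ge2\mu\cdot g_{i+1}$. Lemma 1 gives $K\le2n\log(5nR)\le7n\log(2n\Delta\chi)$.

(ii) Choose a diagonal matrix $\Lambda$, with positive entries $\lambda_j$, such that $|\Lambda x|\le\|x\|\le\sqrt\chi\,|\Lambda x|$ for all $x$. Here $|\cdot|$ is the Euclidean norm.

The space $W$ is the kernel of a set of rows of $A$. Any vector in a subspace is a sum of at most $n$ vectors of minimal support in that subspace, each agreeing with it in sign wherever nonzero [16]. By Cramer's rule we may therefore write $v=\sum_l a_lh_l$, with at most $n$ terms, where $a_l>0$ and the $h_l\in W$ are integer vectors with entries at most $\Delta$ in absolute value. Agreement in sign gives $a_l|\Lambda h_l|\le|\Lambda v|\le s_i$.

Since $\mu\cdot v=s_i^2$, some term has $a_l\,\mu\cdot h_l\ge s_i^2/n$. Writing $h$ for this $h_l$ and using (2),
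$$s_i|\Lambda h|/n\le\mu\cdot h=\langle v,h\rangle\le\sqrt\chi\,s_i|\Lambda h| .$$

Let $j=j(i)$ maximize $\lambda_j$ on the support of $h$. Then $\lambda_j\le|\Lambda h|\le\Delta\sqrt n\,\lambda_j$. Hence the ratio $r=\mu\cdot h/(\lambda_js_i)$ lies in $[1/n,\Gamma]$, where $\Gamma=\Delta\sqrt{n\chi}$. The integer vector $g_i=\lceil\Gamma/r\rceil h$ has entries at most $2n\Gamma\Delta$ in absolute value, and
$$\Gamma\lambda_js_i\le\mu\cdot g_i\le2\Gamma\lambda_js_i .$$

Lemma 1 now applies to the indices $i$ that share a value of $j(i)$. Summing over the $n$ values gives $K\le2n^2\log(8n^2\Gamma\Delta)\le6n^2\log(2n\Delta\chi)$. ∎

For example, a bounded network flow problem with $n$ arcs and independent nondegenerate normal costs has $L=O(\bar\sigma\,n\sqrt{\log 2n})$, whatever its means, variances and capacities.

## 3. CONSTRUCTING LONG PATHS

Each construction below bounds $L$ from below by a polygon through finitely many points $x(t_i)$, with $t_i>0$. Replacing $\mu$ by $\delta\mu$ replaces $t_i$ by $t_i/\delta$, while $t_\alpha\le\bar\sigma/|\Phi^{-1}(\alpha)|$. After scaling $\mu$, the lower bounds therefore hold on the $(E,F_\alpha)$ arc for any prescribed $\alpha\in(0,\frac12)$. They also hold on the $(E,P_\kappa)$ arc for all sufficiently low $\kappa$, since $t_\kappa\to0$ as $\kappa\to-\infty$.

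### Attaining the Bounds

We first show that any sequence of the kind counted in Lemma 1 gives rise to a long path.

**Lemma 2:** Let $u_1,\dots,u_K\in Z^{n-2}$ have entries at most $\Delta$ in absolute value. Suppose that for some $\nu$ the numbers $\nu\cdot u_i$ are positive and each is at least six times the next. Then there is a problem in $R^n$ of height at most $\Delta$, with diagonal $\Sigma$ of condition number $K^2n\Delta^2$, for which $L\ge\bar\sigma\sqrt K/5$.

**Proof:** Write $x=(u,y,c)$ with $y$ and $c$ scalar. Put
$$\mu=(\nu,0,0),\qquad\|x\|^2=\frac{|u|^2}{Kn\Delta^2}+Ky^2+c^2 .$$
Let $g_i=(u_i,(-1)^{i-1},1)$, $x_0=(0,0,3K)$ and $x_j=x_0+g_1+\dots+g_j$. Take for $X$ the zonotope $x_0+\sum_i[0,1]g_i$. Each of its edges is parallel to some $g_i$.

At $x_j$ we have $y\in\{0,1\}$ and $3K\le c\le4K$. The $u$-coordinates contribute at most 1 in absolute value to $\langle x_j,g_i\rangle$. Hence
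$$K\le\langle x_j,g_i\rangle\le6K\quad\text{for all }i,j .$$

Put $t_0=K/(\nu\cdot u_1)$, and $t_j=6K/(\nu\cdot u_j)$ for $j\ge1$. Then $(t_j\mu-\Sigma x_j)\cdot g_i$ is non-negative for $i\le j$ and non-positive for $i>j$. So $x_j$ maximizes this linear function on $X$, which means that $x(t_j)=x_j$.

Each step $g_j$ has length at least $\sqrt K$, so $L\ge K^{3/2}$. Finally, $\bar\sigma^2=\|x_K\|^2\le2K+16K^2\le25K^2$. ∎

**Theorem 3:** There are absolute constants $c_0,C_0>0$ with the following properties.

(i) For all integers $n\ge3$ and $\Delta\ge1$, some problem in $R^n$ of height at most $\Delta$, with diagonal $\Sigma$ of condition number at most $(2n\Delta)^{C_0}$, has
$$L\ge c_0\,\bar\sigma\sqrt{n\log(2n\Delta)} .$$

(ii) For every $m\ge6$, some problem in $R^3$ with at most $m$ constraints and nonsingular $\Sigma$ has $L\ge c_0\,\bar\sigma\sqrt m$.

**Proof:** (i) We need a sequence for Lemma 2 with $K$ of order $n\log(2n\Delta)$. That Goemans's lemma is tight for $\Delta=1$ is due to Goldmann (see [15]). We give a direct construction with Walsh functions, in the spirit of Håstad [9].

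Let $2^d$ be the largest power of 2 not exceeding $n-2$. Index $2^d$ coordinates by the subsets $T$ of $\{1,\dots,d\}$, and set any remaining coordinates to zero. Let $w_S(T)=(-1)^{|S\cap T|}$. For $U\subseteq S$, let $u_{S,U}(T)$ equal $w_S(T)$ if $T\cap U=\emptyset$, and 0 otherwise. Then
$$w_{S'}\cdot u_{S,U}=\begin{cases}2^{d-|U|}&\text{if }S\,\triangle\,S'\subseteq U,\\0&\text{otherwise.}\end{cases}$$
In particular, this product vanishes unless $S'\subseteq S$.

List the sets as $S_1,S_2,\dots$ in order of non-increasing size, and put $\nu=\sum_r\eta^rw_{S_r}$. As $\eta\downarrow0$,
$$\nu\cdot u_{S_r,U}=2^{d-|U|}\eta^r(1+O(\eta)).$$

For each $S$, take one vector $u_{S,U}$ for each size $|U|=0,\dots,|S|$, together with the multiples $2^lu_{S,\emptyset}$ for $1\le l\le\log\Delta$. This gives $2^d(d/2+1+\lfloor\log\Delta\rfloor)$ vectors in all, a number of order $n\log(2n\Delta)$. When they are sorted by decreasing value of $\nu\cdot u$, consecutive values have ratio at least $2-o(1)$. For small $\eta$, keep every third vector and apply Lemma 2.

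(ii) Apply Lemma 2 with $n=3$, $\nu=1$, $K=\lfloor m/2\rfloor-2$ and $u_i=6^{K-i}$. Replace $X$ by the convex hull of $x_0,\dots,x_K$. The points $x_j$ remain optimal, and $\bar\sigma$ is unchanged. A polytope in $R^3$ with at most $K+1$ vertices can be described by at most $2K+4\le m$ inequalities. ∎

Thus Theorem 2(i) and the first bound in (3) are sharp up to constant factors. The paths in (ii) make $K$ steps of length at least $\bar\sigma/(5\sqrt K)$. Hence no exponent below 2 gives a uniform bound like Theorem 1(ii), even in three variables.

### The Long-Only Portfolio Problem

Lemma 2 uses one generator for each swing of the path. To obtain a superpolynomial length, we need far more swings than constraints. We use two devices of Ben-Tal and Nemirovski [2]: a tower of three-dimensional cones, and the description of a polygon by repeated reflection (see also [10]).

**Lemma 3:** Let $r>1$ and $h=2^l$. The cone $C(r,h)$ generated by the vectors $q_i=(r^i,1,r^{-i})$, $0\le i\le h$, is a linear image of a cone defined by $2l+2$ linear inequalities. In this description, all variables vanish when the middle coordinate of the image does.

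**Proof:** For $h=1$, use the two non-negative weights of $q_0$ and $q_1$. To pass from $h$ to $2h$, put
$$\ell(a)=r^ha_3-r^{-h}a_1,\qquad f=(r^h,0,-r^{-h}).$$
We have $\ell\ge0$ on $C(r,h)$, and the linear map $a\mapsto a+\ell(a)f$ sends $q_i$ to $q_{2h-i}$. Consider
$$\{a+\tau f:\ a\in C(r,h),\ 0\le\tau\le\ell(a)\}.$$
This convex cone contains $C(r,h)$ and its image under the map. Each of its points lies between a point of $C(r,h)$ and the image of that point. So it equals $C(r,2h)$, and it uses two more inequalities.

The middle coordinate is always the sum of the two initial weights. If it vanishes, so do these weights, and then so does each $\tau$ in turn. ∎

**Theorem 4:** For every $k\ge2$ there is a problem with $X=\{x\ge0:\sum_jx_j=1\}$, with $n\le6k^2$ variables and nonsingular $\Sigma$, for which
$$L\ge2^{k/2}\,\bar\sigma/16 .$$

**Proof:** Put $N=2^k$. For $0\le i\le N$ and $0\le j\le k$, define
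$$c_i=4^{-i/N},\qquad z_{j,i}=c_i\,4^{i/2^j},\qquad e_i=z_{0,i}.$$
Then $\frac14\le c_i\le1$, $e_i\ge1$ and $z_{k,i}=1$.

*Two towers.* For $\pi\in\{0,1\}$, let $Q_\pi$ be the cone of all $(z_0,\dots,z_k,c)$ such that

- $(z_{j-1},z_j,c)\in C(4^{1/2^j},N)$ for $2\le j\le k$, and
- $(z_0,z_1,c)$ lies in the cone generated by $(2^l,1,2^{-l})$ for $l=\pi,\pi+2,\dots,\pi+N$.

The last cone is a diagonal rescaling of $C(4,N/2)$. By Lemma 3, each $Q_\pi$ has a description with $2k^2+2k-2$ inequalities, together with equations identifying the shared coordinates. The point $P_i=(z_{0,i},\dots,z_{k,i},c_i)$ lies in $Q_\pi$ when $i\equiv\pi\pmod2$.

We claim that on $Q_\pi$, for each $i$,

$$\frac{z_0}{e_i}+(N-1)\frac c{c_i}\ \ge\ \begin{cases}Nz_k&\text{if }i\equiv\pi,\\(N+\frac25)z_k&\text{if }i\not\equiv\pi.\end{cases} \tag{4}$$

To see this, put $Z_j=z_j/z_{j,i}$ and $Z=c/c_i$. Every cone $C(r,h)$ lies in the convex cone $\{a\ge0:a_2^2\le a_1a_3\}$, and $z_{j,i}^2=z_{j-1,i}\,c_i$. So $Z_j^2\le Z_{j-1}Z$ for $j\ge2$, and induction gives
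$$z_k^{N/2}\le Z_1Z^{N/2-1}.$$

On the generator $(2^l,1,2^{-l})$ we have $Z_0+Z=(2^{l-i}+2^{i-l})Z_1$. Thus $Z_0+Z\ge2\gamma Z_1$ on $Q_\pi$, where $\gamma=1$ if $i\equiv\pi$ and $\gamma=\frac54$ otherwise. By the inequality of arithmetic and geometric means,
$$Z_0+(N-1)Z\ge2\gamma Z_1+(N-2)Z\ge N\gamma^{2/N}z_k\ge(N+2\ln\gamma)z_k .$$
Since $2\ln\frac54>\frac25$, this proves (4).

*Embedding in a simplex.* Let $\mathcal K$ be the product of the two cones that describe $Q_0$ and $Q_1$, auxiliary variables included. Let $s_\pi$ be the coordinate $z_k$ of factor $\pi$. Define linear functions on $\mathcal K$ by $s=s_0+s_1$ and $y=s_0-s_1$. Let $e$ be the sum of the two coordinates $z_0$, and let $c$ now denote the sum of the two coordinates $c$.

If $s=0$, Lemma 3 applied for $j=k,k-1,\dots,1$ shows that all variables vanish. Hence $s>0$ on $\mathcal K\setminus\{0\}$, and the slacks of the inequalities identify $\mathcal K$ linearly with a cone $\{x\ge0:Bx=0\}$.

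By Farkas's lemma, a linear function that is non-negative on this cone agrees on $\ker B$ with one having non-negative coefficients. Apply this to $e$, and to $s-\eta\sum_jx_j$ for small $\eta>0$. After rescaling the variables, we may assume that $s=\sum_jx_j$ and that $e$ has non-negative coefficients. Extend $c$ and $y$ linearly to the whole space in any way.

Add one more variable, with a zero column in $B$ and with coefficients $e=-1$, $c=3$, $y=0$. Let $x^+$ be its unit vector. There are now $n=4k^2+4k-3\le6k^2$ variables. Let $X$ be the unit simplex, and put
$$\mu\cdot x=-e(x),\qquad\varepsilon^2=\frac1{80N},\qquad\|x\|^2=c(x)^2+\varepsilon^2y(x)^2+\omega|Bx|^2+\frac{|x|^2}\omega ,$$
where $\omega$ is large. The matrix $\Sigma$ is nonsingular. The point $x^+$ is the unique maximizer of $E$, so $\bar\sigma^2=9+1/\omega$.

*The limiting problem.* On $Y=X\cap\ker B$, consider

$$\text{Minimize}\quad t\,e+\tfrac12(c^2+\varepsilon^2y^2). \tag{5}$$

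Placing $P_i$ in the factor of its own parity gives a point of $Y$ with $(e,c,y)=(e_i,c_i,(-1)^i)$. We show that this point solves (5) for
$$t_i=\frac{c_i^2}{(N-1)e_i},$$
a sequence strictly decreasing in $i$. After division by $t_ie_i$, the first-order condition says that the affine function
$$\Psi_i=\frac e{e_i}+(N-1)\frac c{c_i}-N+\frac{(N-1)\varepsilon^2}{c_i^2}\big((-1)^iy-1\big)$$
is non-negative on $Y$. Note that $(N-1)\varepsilon^2/c_i^2\le\frac15$.

The set $Y$ is the convex hull of $x^+$ and $\mathcal K\cap\{s=1\}$. At $x^+$,
$$\Psi_i\ge-1+3(N-1)-N-\tfrac15>0 .$$
On $\mathcal K\cap\{s=1\}$, let $s'$ be the one of $s_0,s_1$ whose index has parity opposite to $i$. Then $(-1)^iy-1=-2s'$. Adding (4) for the two factors gives $\Psi_i\ge\frac25s'-\frac25s'=0$.

The point is therefore optimal. By strict convexity in $(c,y)$, every solution of (5) at $t_i$ has $y=(-1)^i$.

*Conclusion.* Let $\omega\to\infty$. Comparison with the point just found shows that $\omega|Bx(t_i)|^2$ stays bounded, and that every limit point of $x(t_i)$ solves (5). Hence $y(x(t_i))\to(-1)^i$ for each $i$. Since $\|x-x'\|\ge\varepsilon|y(x)-y(x')|$,
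$$\liminf_{\omega\to\infty}L\ge2N\varepsilon=\sqrt{N/20}.$$
For large $\omega$ we thus have $L\ge\sqrt N/5$ and $\bar\sigma\le16/5$, which proves the theorem. ∎

By Theorem 2(i), these covariance matrices must be extremely ill-conditioned. The length of the long-only efficient path, relative to $\bar\sigma$, is polynomial in $n$ and $\log\chi$, but not in $n$ alone. We have not determined its exact growth in $n$, which Theorem 4 and (3) place between $2^{\Omega(\sqrt n)}$ and $2^{n/2}$. Nor do we know whether the factor $n$ in Theorem 2(ii) is needed.
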